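# ON THE BEST USE OF A FEW TRIAL STEPS IN ITERATIVE OPTIMIZATION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vaserstein studied iterative methods for minimizing a convex function, assuming that the values at the ends of the search intervals are bounded and that an exact line search would multiply the error by at most $\theta<1$. With no line search, the best damping sequence gives an error of order $1/t$. We find the best worst-case rate for the same class when each iteration evaluates the function at a fixed number $m$ of trial steps and keeps the best point. For deterministic rules it is $t^{-k}$, where $k=1,2,5,11,23,\dots$ for $m=1,2,3,4,5,\dots$. For one random trial the almost sure rate is $\exp(-(1+o(1))\sqrt{2\,\mathrm{Li}_2(1-\theta)\,t})$. For $m\ge2$ random trials and a known optimal value it is $\exp(-\Theta(\sqrt{t(\log^*t)^{m-1}}))$. The lower bounds hold for all rules that see only function values, and use an infinite-dimensional example.

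## 1. Iterative procedure with trial steps

Let $f$ be a function on a subset $X$ of a real affine space, bounded from below and convex on every interval in $X$. As in [10], $f(Y)$ denotes the infimum of $f$ on a set $Y$. Fix $0\le\theta<1$ and $F>0$. We consider procedures

$$x_t=x_{t-1}+\alpha_t(y_t-x_{t-1}),\qquad 0\le\alpha_t\le1,\quad [x_{t-1},y_t]\subset X,\tag{1}$$

about whose directions we know only that, for all $t\ge1$,

$$f([x_{t-1},y_t])-f(X)\le\theta\,(f(x_{t-1})-f(X)),\tag{2}$$

$$f(x_0)-f(X)\le F,\qquad f(y_t)-f(X)\le F.\tag{3}$$

Throughout, $\kappa=1-\theta$, $d_t=(f(x_t)-f(X))/F$, and $\ell_t=-\ln d_t$.

Exact line search gives $d_t\le\theta^t$. Vaserstein [10, Theorem 3] found the best sequence $\{\alpha_t\}$ fixed in advance, and its worst-case error is asymptotic to $\kappa^{-2}t^{-1}$. We ask how much of this gap can be closed with a fixed number of function values per iteration.

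A *rule with $m$ trials* names at step $t$, one after another, $m$ numbers $\alpha\in[0,1]$. After each it is told $f(x_{t-1}+\alpha(y_t-x_{t-1}))$. Then $x_t$ is a point of least value among these $m$ points and $x_{t-1}$. A trial may depend on $t,\theta,F,f(X),f(x_0)$ and the earlier trials and answers. A *random* rule may also use random numbers, those of step $t$ being drawn after $y_t$ is fixed. The point $y_t$ may depend on everything that happened before step $t$. All choices are assumed measurable.

The answer has three parts.

- For deterministic rules the best rate is $t^{-k_m}$, where $k_1=1$ and $k_m=3\cdot2^{m-2}-1$ for $m\ge2$ (Theorem 1).
- One random trial is asymptotically better than any fixed number of deterministic ones. The best almost sure rate is $\ell_t\sim\sqrt{2\,\mathrm{Li}_2(\kappa)\,t}$ (Theorem 2).
- If $f(X)$ is known, each further random trial multiplies the best order of $\ell_t$ by $\sqrt{\log^*t}$, where $\log^*$ is the iterated logarithm (Theorem 3).

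Minimax search on a single interval goes back to Kiefer [5]. The line searches of [4] and [8] approximate the exact one, with a number of evaluations that is not fixed in advance. Bisecting the logarithm of the stepsize, which underlies Theorem 1(a), is due to Oliveira and Takahashi [7]; see also [2]. Random steps spread evenly over all scales appear in [9] and [1].

The closest predecessor of Theorem 2 is the result of Dietzfelbinger, Rowe, Wegener and Woelfel [3]. They show that a blind search with the best fixed step distribution takes $\Theta(\log^2n)$ steps to descend an interval of length $n$. This is the analogue, in a different model, of the order $\sqrt t$. Theorem 2 gives the exact constant for the class (1)–(3) and allows adaptive rules. We know of no earlier counterpart of the exponents $k_m$ or of the factor $\log^*t$.

We now reduce the problem to one variable. Put $d=d_{t-1}$ and $\delta=\kappa d$. The *profile* of step $t$ is

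$$g(\alpha)=\bigl(f(x_{t-1}+\alpha(y_t-x_{t-1}))-f(X)\bigr)/F,\qquad 0\le\alpha\le1.$$

Since $d_t$ never increases,

$$g\text{ is convex},\qquad 0\le g\le1,\qquad g(0)=d,\qquad\inf g\le d-\delta.\tag{4}$$

When $d>0$ we write $g=d-\delta h$. Then $h$ is concave, $h(0)=0$, and $\sup h\ge1$. If $H$ is the largest of $0$ and the values of $h$ at the trials, then

$$d_t=d\,(1-\kappa H).\tag{5}$$

**Lemma 1.** *Assume (4) with $d>0$, and let $0<\varepsilon<1/2$.*

*(a) The number $s=\sup\{\alpha:h(\alpha)\ge1-2\varepsilon\}$ is at least $\varepsilon\delta$, and $h(\alpha)\ge(1-2\varepsilon)\alpha/s$ for $\alpha<s$.*

*(b) The number $z=\sup\{\alpha:h(\alpha)\ge0\}$ is at least $\delta$, and $h(\alpha)\ge\alpha/z$ for $\alpha\le z/2$.*

*Proof:* Take $\beta$ with $h(\beta)\ge1-\varepsilon$. For $\alpha\ge\beta$, convexity and $0\le g\le1$ give $g(\alpha)\le g(\beta)+\alpha$. Hence $h(\max(\alpha,\beta))\ge1-\varepsilon-\alpha/\delta$ for all $\alpha$. So $s\ge\varepsilon\delta$ and $z\ge(1-\varepsilon)\delta$.

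The rest of (a) is concavity. Concavity also gives $h(\alpha)\ge(1-\varepsilon)\min(\alpha/z,1-\alpha/z)$ for $\alpha<z$. Letting $\varepsilon\to0$ proves (b). ■

Conversely, every profile can occur. As in [10], each step gets a new dimension.

**Lemma 2.** *For any $0<d_0\le1$ there are a convex set $X$, a convex function $f$ on it, and a starting point with error $d_0$, such that at each step any $g$ satisfying (4) is the profile of some $y_t$ satisfying (2) and (3).*

*Proof:* We may take $F=1$. Let $G$ be the set of convex functions $[0,1]\to[0,1]$, and let $X$ be the set of finitely supported functions $x:\mathbb N\times G\to[0,1]$. Put

$$S(x)=d_0+\sum_{t,g}\bigl(g(x(t,g))-g(0)\bigr),\qquad f=\max(0,S),\qquad x_0=0.$$

Then $f$ is convex and $f(X)=0$. Obtain $y_t$ from $x_{t-1}$ by changing the coordinate $(t,g)$ from $0$ to $1$. By induction $S(x_{t-1})=d_{t-1}=g(0)$. So $S(x_{t-1}+\alpha(y_t-x_{t-1}))=g(\alpha)\ge0$. ■

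**Remark.** Against random rules we shall choose $g$ as a function of $d_{t-1}$ and an independent random number. By Fubini's theorem these numbers can afterwards be fixed. So in Theorems 2(b) and 3(b) one may take $y_t$ to be a function of $t$ and $x_{t-1}$.

## 2. Convergence when the trials are deterministic

Put $k_0=0$, $k_1=1$, $k_2=2$, and $k_r=2k_{r-1}+1$ for $r\ge3$. The recurrence also holds for $r=1$, and fails only for $r=2$.

**Theorem 1.** *Let $m\ge1$, $k=k_m$, and $B_t=(1+\kappa^{1+1/k}t)^{-k}$.*

*(a) There is a deterministic rule with $m$ trials such that $d_t\le(20k)^kB_t$ for all $t$ and every procedure (1)–(3). It uses only $t$, $\theta$ and comparisons of values of $f$.*

*(b) For every deterministic rule with $m$ trials there is a procedure (1)–(3) with $d_t\ge(16m)^{-k}B_t$ for all $t$.*

*Proof:* (a) Let $0<\rho\le1/5$, and let $z$ be as in Lemma 1. Call a trial $\alpha$ *good* if $2\alpha\le z\le2\alpha/\rho$. A good trial has $h(\alpha)\ge\rho/2$. Call a trial *uphill* if $g(\alpha)>d$. An uphill trial shows that $z\le\alpha$, and any other trial shows that $z\ge\alpha$.

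We claim that for $r\ge2$ and $0<u\le\rho^{k_r}$, one can make $r$ trials of which one is good, provided that

$$z\in[\rho u,2\rho u]\cup[u,u\rho^{-k_r}].$$

For $r=2$, try $u/2$. If it is uphill, then $z\in[\rho u,2\rho u]$ and $\rho u/2$ is good. Otherwise $z\in[u,u\rho^{-2}]$, and one of $u/2$ and $u/(2\rho)$ is good.

For $r\ge3$, try $w=u\rho^{-k_{r-1}}$. If it is uphill, apply the claim for $r-1$ and $u$. Otherwise apply it for $r-1$ and $w/\rho$. In this case either $w$ was good, or $z\in[w,2w]\cup[w/\rho,u\rho^{-k_r}]$. The claim follows.

Thus $m$ trials contain a good one whenever $z\ge\rho^k$. For $m=1$, use the trial $\rho/2$. At step $t$ we run this search with

$$\rho=\tfrac15(\kappa D_t)^{1/k},\qquad D_t=\kappa^{-1}\bigl(1+\kappa t/(10k)\bigr)^{-k}.$$

We show by induction that $d_t\le D_t$. This holds for $t=0$, and the step is trivial if $d_{t-1}\le D_t$. Otherwise $z\ge\kappa D_t\ge\rho^k$. With $N=t+10k/\kappa$ we then get

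$$d_t\le D_{t-1}(1-\kappa\rho/2)=D_{t-1}(1-k/N)\le D_{t-1}(1-1/N)^k=D_t.$$

Finally, $d_t\le\min(1,(10k)^k\kappa^{-k-1}t^{-k})\le(20k)^kB_t$.

(b) Let $0<d\le(16m)^{-k}$, and put

$$\lambda_i=2^{-i}/\delta,\qquad M=\lambda_m^{1/k},\qquad\rho=4/M.$$

Since $m\le k$, we have $\rho\le8\delta^{1/k}\le1$. We construct a profile with $H\le m\rho$ by simulating one step of the rule. We may assume that its trials are positive.

After $i$ trials we hold a concave function $h$ that agrees with all answers given, with $h(0)=0$ and $-\lambda_1\le h\le1$. We also hold an interval $[p,q]\subset[1/\lambda_m,1]$ on which $h=1$. Every trial $\beta$ made so far is of one of two kinds:

- *left:* $\beta\le p$ and $h(\beta)\le i\rho$;
- *right:* $h(\beta)\le-\lambda_{i+1}\beta$.

Initially $h(\beta)=\min(1,\lambda_m\beta)$ and $[p,q]=[1/\lambda_m,1]$, so $q/p=M^k$. We answer the $i$-th trial $\alpha$ after making one of two changes.

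(L) Replace $h(\beta)$ by $\min(h(\beta),(i-1)\rho+\rho\beta/\alpha)$, and $p$ by $\max(p,\alpha/\rho)$.

(R) If $\alpha\ge4p$, replace $h(\beta)$ by $\min(h(\beta),\lambda_i(\alpha/2-\beta))$, and $q$ by $\min(q,\alpha/4)$.

Neither change affects an earlier answer. Indeed, the line in (L) is at least $(i-1)\rho$. The line in (R) is at least $1$ on $[0,\alpha/4]$ and at least $-\lambda_i\beta$ everywhere. The new trial is left after (L) and right after (R). So all the conditions persist as long as $p\le q$.

Suppose that $r$ trials remain and $q/p\ge M^{k_r}$. If $r\ne2$, use (R) when $\alpha\ge4pM^{k_{r-1}}$, and (L) otherwise. Since $k_r=2k_{r-1}+1$, the new ratio $q/p$ is at least $M^{k_{r-1}}$.

Now let $r=2$. If $\alpha\ge4pM$ use (R), and if $\alpha\le4p$ use (L). In both cases the new ratio is at least $M$.

There remains the case $4p<\alpha<4pM$. Let $h^-$ be the present function, and use (L). This is possible because $\alpha/\rho<pM^2\le q$. The answer $v$ lies in $[0,(m-1)\rho]$. If the last trial is at most $\alpha$, keep $h$, whose value there is at most $(m-1)\rho$. If the last trial exceeds $\alpha$, use instead

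$$\min\bigl(h^-(\beta),\ v+\lambda_m(\alpha-\beta)\bigr).$$

The new line is at least $1$ on $[0,p]$, for the old $p$, and is at least $-\lambda_m\beta$ everywhere. So this function has maximum $1$ and agrees with all earlier answers, including $v$. At the last trial it is at most $v$.

In every case we end with $H\le m\rho$. The function $g=d-\delta h$ satisfies (4), because $\min g=\theta d$ and $g\le d+1/2$.

Use these profiles in Lemma 2 with $d_0=(16m)^{-k}$, and put $\delta_t=\kappa d_t$. By (5), $\delta_t\ge\delta_{t-1}(1-y)$, where $y=8m\kappa\delta_{t-1}^{1/k}\le1/2$. Since $(1-y)^{-1/k}\le1+2y$,

$$\delta_t^{-1/k}\le\delta_{t-1}^{-1/k}+16m\kappa.$$

Summing gives (b). ■

**Remark.** For $m=1$ the rate is again $\kappa^{-2}t^{-1}$. So the right to reject a bad step does not by itself improve the order found in [10].

## 3. The best random damping sequence

Put $\Delta_t=\ell_t-\ell_{t-1}$, and let $E_t$ denote expectation conditional on everything before step $t$. The next lemma turns estimates for one step into almost sure rates.

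**Lemma 3.** *Let $\{a_t\}$ be a bounded sequence of non-negative numbers such that $b_t=a_1+\dots+a_t$ satisfies $\sqrt t=O(b_t)$. Let $C$ be a constant.*

*(a) Suppose that for all large $t$, on the event $\ell_{t-1}\le b_t$, step $t$ determines a variable $\xi_t$ with $0\le\xi_t\le\min(C,\Delta_t)$ and $E_t\xi_t\ge a_t$. Then $\liminf\ell_t/b_t\ge1$ almost surely.*

*(b) Suppose that $d_0>0$ and $E_t\Delta_t^3\le C$ for all $t$. Suppose also that for all large $t$, on the event $\ell_{t-1}\ge b_t$, we have $E_t\Delta_t\le a_t$ and $E_t\Delta_t^2\le Ca_t$. Then $\limsup\ell_t/b_t\le1$ almost surely.*

*Proof:* Fix a large $t_0$. Call step $t$ *regular* if $t>t_0$ and the stated event occurs. At regular steps put $\zeta_t=a_t\xi_t/E_t\xi_t-a_t$ in case (a), with $\zeta_t=0$ if $a_t=0$. In case (b) put $\zeta_t=\Delta_t-E_t\Delta_t$. At other steps put $\zeta_t=0$.

These are martingale differences with $E\zeta_t^2\le Ca_t$, and $\sum_{t>t_0}a_t/b_t^2<\infty$. By the martingale convergence theorem and Kronecker's lemma, $Z_t=\zeta_1+\dots+\zeta_t$ is almost surely $o(b_t)$. Hence so is $\max_{s\le t}|Z_s|$.

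For $t\ge t_0$, let $\tau\le t$ be the last step that is not regular. In case (a), $\ell_\tau\ge b_\tau-b_{t_0}$, so

$$\ell_t\ge\ell_\tau+b_t-b_\tau+Z_t-Z_\tau\ge b_t-o(b_t).$$

In case (b), $\ell_\tau\le\max(\ell_{t_0},b_\tau+\Delta_\tau)$. By the Borel–Cantelli lemma, $\Delta_s\le s^{2/5}$ for all large $s$. So

$$\ell_t\le\ell_\tau+b_t-b_\tau+Z_t-Z_\tau\le b_t+o(b_t).\qquad■$$

Let

$$\Lambda=\mathrm{Li}_2(\kappa)=\sum_{j\ge1}\frac{\kappa^j}{j^2}=\int_0^1-\ln(1-\kappa u)\,\frac{du}u,\qquad c=\sqrt{2\Lambda}.$$

**Theorem 2.** *(a) Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. At step $t$ try $\alpha=\exp(-cU_t\sqrt t)$, and stay at $x_{t-1}$ if the value of $f$ is not smaller. Then for every procedure (1)–(3), almost surely*

$$d_t\le\exp\bigl(-(c-o(1))\sqrt t\bigr).$$

*(b) For every random rule with one trial there is a procedure (1)–(3) such that, almost surely,*

$$d_t\ge\exp\bigl(-(c+o(1))\sqrt t\bigr).$$

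*Proof:* (a) Fix $0<\varepsilon<1/2$ and put

$$\kappa'=(1-2\varepsilon)\kappa,\qquad\Lambda'=\int_\varepsilon^1-\ln(1-\kappa'u)\,\frac{du}u<\Lambda,\qquad a_t=\frac{\Lambda'}{c\sqrt t}.$$

Then $b_t\sim(\Lambda'/\Lambda)c\sqrt t$. Suppose that $\ell_{t-1}\le b_t$ and $t$ is large. The number $s$ of Lemma 1(a) satisfies

$$\varepsilon s\ge\varepsilon^2\kappa e^{-b_t}\ge e^{-c\sqrt t}.$$

So the trial has density $1/(c\alpha\sqrt t)$ throughout $[\varepsilon s,s)$. Let $\xi_t=-\ln(1-\kappa'\alpha/s)$ if $\alpha$ lies in this interval, and $\xi_t=0$ otherwise. These variables are bounded, $\xi_t\le\Delta_t$ by (5), and $E_t\xi_t=a_t$. Apply Lemma 3(a), and let $\varepsilon\to0$.

(b) Start with $\ell_0=2$. At step $t$ write $\ell=\ell_{t-1}$, and draw $s$ from $[\ell d,1]$ with density $1/(s(\ell-\ln\ell))$. Let $g$ be the piecewise linear function with vertices $(0,d)$, $(s,\theta d)$, $(1,1)$. It satisfies (4).

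The trial $\alpha$ is independent of $s$, given the past. If $s\ge\alpha$, then $\Delta_t=-\ln(1-\kappa\alpha/s)$. If $s<\alpha$, then $g(\alpha)\ge\alpha-s$, so $\Delta_t\le\max(0,\ln(d/(\alpha-s)))$. Hence, for $r=1,2,3$,

$$(\ell-\ln\ell)\,E_t\Delta_t^r\le\int_0^1\bigl(-\ln(1-\kappa u)\bigr)^r\frac{du}u+\frac1{\ell d}\int_0^d\Bigl(\ln\frac dv\Bigr)^rdv.$$

The first integral is finite, and equals $\Lambda$ for $r=1$. The second term equals $r!/\ell$.

Take any $c'>c$ and put $a_t=c'/(2\sqrt t)$, so that $b_t\sim c'\sqrt t$. When $\ell\ge b_t$ and $t$ is large, $E_t\Delta_t\le(\Lambda+o(1))/(c'\sqrt t)\le a_t$ and $E_t\Delta_t^2=O(a_t)$. Apply Lemma 3(b), and let $c'\to c$. ■

**Example.** For $\theta=0$ the best damping sequence of [10] has worst-case error $1/(t+1)$. With one random trial the best rate is $\exp(-(\pi+o(1))\sqrt{t/3})$.

## 4. Several random trials

Put $w_0=1$ and $w_{j+1}=2^{w_j}$, and let $\log^*t$ be the least $j$ with $w_j\ge t$. Fix $m\ge2$ and put

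$$\psi(t)=\sqrt{\kappa\,t\,(\log^*t)^{m-1}}.$$

For $a_t=A\psi(t)/t$ we have $b_t\le2A\psi(t)$ and $b_t\sim2A\psi(t)$.

**Theorem 3.** *There are constants $c_m,C_m>0$, depending only on $m$, with the following properties.*

*(a) There is a random rule with $m$ trials, using $\theta$ and $f(X)$, such that $\liminf\ell_t/\psi(t)\ge c_m$ almost surely for every procedure (1)–(3).*

*(b) For every random rule with $m$ trials there is a procedure (1)–(3) such that $\limsup\ell_t/\psi(t)\le C_m$ almost surely.*

The idea of (a) is that the decrease at a trial which is too short indicates roughly how much too short it is, unless the first trial alone already gains enough. Part (b) rests on a family of profiles for which an exact value reveals no more than this.

**Lemma 4.** *For $n\ge2$ there are concave functions $h_0,\dots,h_{n-1}\le1$ on $[0,\infty)$ such that $h_\sigma(0)=0$, $h_\sigma=1$ on $[e^{\sigma-1},e^\sigma]$, and $h_\sigma(u)=-u^2$ for $u\ge e^{\sigma+1}$. Moreover, for every $u$:*

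*(a) the numbers $h_\sigma(u)$ take at most $11\log^*n$ different values;*

*(b) $\sum_\sigma\max(0,h_\sigma(u))\le88$.*

*Proof:* Let $K=\log^*n$. For a given $\sigma$ and $0\le j\le K$, put

$$p_j=w_j\lfloor\sigma/w_j\rfloor-4w_j,\qquad\phi_j(q)=w_j^{-3}\min(1,e^{q-p_j}).$$

Thus $\sigma-5w_j<p_j\le\sigma-4w_j$. Define $P(0)=0$ and

$$P(e^p)=\int_{-\infty}^p\max_j\phi_j(q)\,dq,\qquad Q(u)=\max(0,e^{\sigma+1}-u)^2-u^2,\qquad h_\sigma=\min(1,P,Q).$$

The derivative $P'(u)=\max_jw_j^{-3}\min(1/u,e^{-p_j})$ does not increase, so $P$ is concave. The term $j=0$ shows that $P(u)\ge1$ for $u\ge e^{\sigma-4}$. The function $Q$ is concave, and $Q(u)\ge e^2-2e>1$ for $u\le e^\sigma$. This proves the first assertions.

(a) Let $i\le j<K$ and $q\le\sigma-8w_j$. Since $w_{j+1}\ge2w_j$, both $q$ and $p_{j+1}$ are at most $\sigma-8w_j\le p_i-3w_j$. Therefore

$$\phi_i(q)\le e^{q-p_i}\le e^{-3w_j}\min(1,e^{q-p_{j+1}})\le\phi_{j+1}(q).$$

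So for $p\le\sigma-8w_j$, the value $h_\sigma(e^p)$ depends on $\sigma$ only through $p_{j+1},\dots,p_K$. Each $w_i$ divides the next, so these are determined by $\lfloor\sigma/w_{j+1}\rfloor$.

Now fix $u=e^p$ and count the values as $\sigma$ varies.

- The range $\sigma\le p-1$ gives at most one value.
- The range $p-1<\sigma<p+8$ gives at most nine.
- Each range $8w_j\le\sigma-p<8w_{j+1}$, for $0\le j\le K-2$, gives at most nine.
- The range $\sigma-p\ge8w_{K-1}$ gives at most one, because $\sigma<w_K$.

The total is at most $9K+2\le11K$.

(b) Only $\sigma>p-1$ contribute. Let $I(y)=e^y$ for $y\le0$ and $I(y)=1+y$ for $y\ge0$. Then $P(e^p)\le\sum_jw_j^{-3}I(p-\sigma+5w_j)$, and

$$\sum_{\sigma>p-1}I(p-\sigma+5w_j)\le(5w_j+1)(5w_j+2)+2\le44w_j^2.$$

It remains to note that $\sum1/w_j\le2$. ■

*Proof of Theorem 3:* (a) At step $t$ put

$$n=\lceil\psi(t)\rceil,\quad K=\lfloor\tfrac12\log^*n\rfloor,\quad v_0=K,\quad v_j=8^{v_{j-1}},\quad\eta_j=4^{-v_j-1}.$$

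The rule may act arbitrarily for small $t$. For large $t$ we have $4v_j\le2^{4v_{j-1}}$. Hence $\log^*(4v_K)\le K+\log^*(4K)<\log^*n$, and so $2v_K\le n$.

The first trial is $2^{-J}$, with $J$ uniform in $\{0,\dots,2n\}$. Knowing $\theta$ and $f(X)$, the rule can compute $h$ at each trial $\alpha$. If $\eta_j\le h(\alpha)<\eta_{j-1}$ for some $1\le j\le K$, the next trial is $\min(1,2^{v_j}\alpha)$. Otherwise $\alpha$ is repeated.

Suppose that $\ell_{t-1}\le n/2$ and $t$ is large. Take the integer $\sigma$ with $z/4<2^{-\sigma}\le z/2$. By Lemma 1(b), $h(2^{-\sigma})\ge1/4$ and $0\le\sigma\le\log_2(4/\delta)\le n$. We claim that

$$E_t\min(\tfrac14,H)\ge\frac1{8n+4}\binom K{m-1}.\tag{6}$$

We prove this for each fixed profile. By concavity $h(2^{-\sigma-x})\ge2^{-x-2}$ for $x\ge0$, and this is at least $\eta_j$ when $x\le2v_j$. There are two cases.

First suppose that $h(2^{-\sigma-x})\ge\eta_{j-1}$ for some $1\le j\le K$ and some integer $x\in[v_j,2v_j]$. Then $h\ge\eta_{j-1}$ on $[2^{-\sigma-x},2^{-\sigma}]$. This interval contains at least $v_j$ of the possible first trials. So the left side of (6) is at least

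$$\frac{v_j\eta_{j-1}}{2n+1}=\frac{2^{v_{j-1}}}{8n+4}\ge\frac{2^K}{8n+4},$$

which suffices.

Otherwise, for all $1\le j\le K$ and all integers $x\in[v_j,2v_j]$, the trial $2^{-\sigma-x}$ is followed by $2^{-\sigma-(x-v_j)}$. Suppose that $J-\sigma$ is a sum of $m-1$ distinct numbers among $v_1,\dots,v_K$. Such a sum is at most twice its largest term. So the rule removes the terms one at a time, from the largest down, and its $m$-th trial is $2^{-\sigma}$. There are $\binom K{m-1}$ different such sums, all at most $n$. This proves (6).

Put $\xi_t=\kappa\min(1/4,H)$. Then $\xi_t\le\Delta_t$ by (5). Since $\log^*n\ge\log^*t-1$ for large $t$, (6) gives $E_t\xi_t\ge A\psi(t)/t$, for some $0<A\le1/4$ depending only on $m$. With $a_t=A\psi(t)/t$ we have $b_t\le n/2$. So Lemma 3(a) applies.

(b) In this part $C$ denotes constants depending only on $m$. Start with $\ell_0=5$. At step $t$ put $n=\lfloor(\ell_{t-1}-1)/2\rfloor$, use the variable $u=e^n\alpha$, and draw $\sigma$ uniformly from $\{0,\dots,n-1\}$.

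Fix the past and the random numbers of the rule. Let $H_\sigma$ be the value of $H$ obtained against the profile $d-\delta h_\sigma$. By Lemma 4(a), the $i$-th trial takes at most $(11\log^*n)^{i-1}$ values as $\sigma$ varies. Applying Lemma 4(b) at each of these values gives

$$\frac1n\sum_\sigma H_\sigma\le\frac{88m\,(11\log^*n)^{m-1}}n.\tag{7}$$

We must also keep a lucky rule from gaining too much in one step, which matters when $\theta$ is near $0$. For this we use nested intervals, in the manner of Nemirovsky and Yudin [6].

Let $I_0=[e^{\sigma-1},e^\sigma]$. Let $I_{j+1}$ be the second or the fourth fifth of $I_j$, chosen by independent fair coins. Put

$$\gamma(u)=e^{-\sigma-2}\sup_{j\ge0}2^{-j}\operatorname{dist}(u,I_j),\qquad h=\min(h_\sigma,1-\gamma).$$

The function $\gamma$ is convex and vanishes at the common point of the $I_j$. We have $\gamma<1/2$ on $[0,e^{\sigma+1}]$, and $\gamma(u)\le u^2$ beyond. So $h$ is concave, has maximum $1$, and equals $h_\sigma$ wherever $h_\sigma\le1/2$. The profile $g=d-\delta h$ satisfies (4), since $g(1)=d+\delta e^{2n}\le d+1/e$. We use this profile at step $t$.

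If $u\notin I_{j-1}$, then $\operatorname{dist}(u,I_j)\ge|I_j|$. Hence $\operatorname{dist}(u,I_i)\le2\operatorname{dist}(u,I_j)$ for all $i>j$. It follows that $\gamma(u)$ is determined by $I_0,\dots,I_j$, and that $\gamma(u)\ge10^{-j-2}$.

Now fix $\sigma$ as well, and reveal the intervals only as they are needed. Put $N_0=0$, and let $N_i$ be the least $j>N_{i-1}$ such that the $i$-th trial lies outside $I_{j-1}$. The $i$-th trial is determined by $I_0,\dots,I_{N_{i-1}}$. Given these, it lies in $I_{N_{i-1}+r}$ with probability at most $2^{-r}$. So each $N_i-N_{i-1}$ has a geometric tail, and $EN_m^3\le C$.

We always have $-\ln(1-H)\le(N_m+2)\ln10$. If $H_\sigma\le1/2$, the runs against $h$ and $h_\sigma$ coincide, and $-\ln(1-H)\le2H_\sigma\le1$. In either case, averaging over the coins gives

$$E\bigl(-\ln(1-H)\bigr)^r\le CH_\sigma,\qquad r=1,2,3.$$

By (5) and convexity, $\Delta_t\le-\kappa\ln(1-H)$. Together with (7), this gives

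$$E_t\Delta_t^r\le C\kappa\,(\log^*n)^{m-1}/n,\qquad r=1,2,3.\tag{8}$$

Put $a_t=A\psi(t)/t$, with $A^2=2C$ for the constant $C$ in (8). Suppose that $\ell_{t-1}\ge b_t$ and $t$ is large. Then $n\ge A\psi(t)/2$. If $n\le t$, the right side of (8) is at most $2C\psi(t)/(At)=a_t$. If $n>t$, it is at most $n^{-2/3}\le a_t$. Lemma 3(b) completes the proof. ■

**Remark.** Suppose that within each step the rule uses only comparisons among $f(x_{t-1})$ and the values at its trials. Then the number of possible $i$-th trials is bounded in terms of $m$, and $\log^*n$ disappears from (7). The same proof gives $\limsup\ell_t/\sqrt{\kappa t}\le C_m$. So the factor $(\log^*t)^{(m-1)/2}$ comes entirely from using the numerical values of $f$.

**Remark.** We have not determined the best constants in Theorems 1 and 3, nor whether $f(X)$ is needed in Theorem 3(a).
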